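# Greedy Learning of Stochastic Bandits over an Expander Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who play a common stochastic multi-armed bandit, observe the rewards of their network neighbours, and always choose the arm that currently looks best. A single such agent has linear regret, and a fully connected group has worst-case regret $\Omega(T^{2/3})$ over $T$ pulls. We prove that a suitable network removes the need for deliberate exploration. For a fixed number of arms, provided the best arm has variance bounded away from zero, $O(\ln T)$ greedy agents on a bounded-degree expander have total regret $O(\ln T\sum_i1/\Delta_i)$ and $O(\sqrt{T\ln T})$. These are the orders achieved by the UCB algorithm, and they hold even for pessimistic agents. No network achieves them with $o(\ln T)$ agents. We also quantify the Zollman effect, the observation that sparse communities learn more reliably than dense ones. To settle reliably on the better of two arms with gap $\Delta$, a fully connected community needs $\Theta(\Delta^{-2})$ members, whereas an expander needs only $\Theta(\ln\ln(1/\Delta))$.

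## I. Introduction

Consider a group of agents who repeatedly choose among the same actions (or *arms*), whose reward distributions are unknown. The agents are the nodes of a graph, and each sees her own rewards and those of her neighbours. Nobody is willing to sacrifice reward for information, so each agent picks the arm with the best record in her data. For a single agent this *greedy* rule fails. The best arm may start badly, after which it is never tried again.

One setting where this matters is a community of scientists or physicians choosing between treatments [1]. Zollman [2], [3] found in simulations that sparsely connected communities settle on the better treatment more often than fully connected ones. Later simulations found the advantage mainly when the treatments are hard to tell apart [4].

A second setting is exploration by ensembles. Several models are trained on overlapping subsets of the data, and each acts greedily in turn [5]. Plain bootstrapping can have linear regret, and guarantees for such methods typically rely on artificial rewards or injected noise [6], [7]. Greedy agents on a graph form an ensemble with fixed data masks and no artificial randomness.

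Both settings raise the same questions. Can a fixed network, by itself, make greedy agents learn as efficiently as an algorithm that explores? How many agents does that take? How large can the advantage over full communication be? We answer these three questions.

### A. Our Contributions

First, we bound the regret of greedy agents on any regular graph with sufficient spectral expansion (Theorem 1). The bound allows each agent to distort her estimates arbitrarily within a constant number of standard errors. It therefore covers pessimistic agents and agents with differing Beta priors.

Second, we apply the bound to random regular graphs. With $K$ arms, degree $O(K\ln^2(2K))$ suffices, and the leading term of the regret is $O(\ln^2(2K)\ln T\sum_i1/\Delta_i)$. For fixed $K$, this is the order of the Lai–Robbins lower bound [8]. To our knowledge, it is the first logarithmic regret bound for greedy agents on a fixed undirected network.

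Third, we prove lower bounds for greedy agents. Every network needs $\Omega(\ln T)$ agents to have regret $O(T^{0.99})$. The fully connected network has worst-case regret $\Omega(T^{2/3})$ at every size.

Finally, we determine how large a community must be to find the better of two arms reliably. The answer is $\Theta(\Delta^{-2})$ for the fully connected network and $\Theta(\ln\ln(1/\Delta))$ for expanders. The latter is optimal among bounded-degree networks, and within a factor $O(\ln\ln\ln(1/\Delta))$ of optimal among all networks.

### B. Related Work

Bala and Goyal [1] show that myopic agents learn the best action in large connected societies containing many suitably optimistic agents with disjoint neighbourhoods. Their argument needs one agent who never abandons the best arm. In our setting it gives a community of size $O(1/\Delta)$ (Theorem 4), and no regret bound. Banihashem et al. [9] prove that myopic agents who see the whole history fail with constant probability; see also [10]. We adopt their class of $\eta$-confident behaviours. Greedy play is known to do well when the instance supplies diversity, through smoothed contexts [11] or many random arms [12].

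The closest result is due to Immorlica, Mao, Slivkins and Wu [13]. For a constant number of arms, they design a multi-level partial order on $T$ one-shot myopic agents with regret $\min\{1/\Delta,\sqrt T\}\,\mathrm{polylog}\,T$. The idea that sampling noise makes different groups favour different arms appears there. We obtain the optimal single logarithm and an explicit polynomial dependence on $K$, using a generic graph on $O(\ln T)$ agents. The models are not nested. Their observation relation is transitive, which supports their incentive interpretation, and they need no warm start.

Our observation protocol is that of Kolla, Jagannathan and Gopalan [14], who analyse agents that explore. Part (i) of our Lemma 1 is their coupling lemma. Part (ii) is an adaptive version of Finner's inequality [15] and of the read-$k$ tail bound [16]. Lemma 2 is a layering argument in the style of [17]. Keeping a constant fraction of an ensemble optimistic is also the approach of [7], where the optimism comes from injected noise.

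*Organization.* Section II gives the model and Section III the upper bound. Section IV contains the lower bounds, Section V treats the Zollman effect, and Section VI lists open questions. Proofs are in the appendices.

## II. System Model

There are $K\ge2$ arms with reward distributions on $[0,1]$ and means $\mu_1\ge\mu_2\ge\dots\ge\mu_K$. The ordering is unknown to the agents. Put $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$, with the convention $1/0=\infty$.

The $m$ agents are the nodes of an undirected graph $G$. Let $\mathcal N(v)$ consist of $v$ and her neighbours, and let $D=\max_v|\mathcal N(v)|$. Let $\alpha$ be the independence number of $G$, so that $\alpha\ge m/D$. Let $A$ be the adjacency matrix with ones on the diagonal. When $G$ is regular, $\lambda$ denotes the operator norm of $A$ on the vectors whose entries sum to zero.

In each round every agent pulls one arm and receives a fresh independent reward. Agent $v$ then sees the arms and rewards of all agents in $\mathcal N(v)$. After $t$ rounds, let $N_i^v(t)$ be her own number of pulls of arm $i$. She has observed
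$$M_i^v(t)=\sum_{u\in\mathcal N(v)}N_i^u(t)$$
samples of that arm, and we write $\hat\mu_i^v(t)$ for their mean.

A budget of $T$ pulls allows $n=\lfloor T/m\rfloor$ rounds. The regret of the network is
$$R_T=\sum_v\sum_i\Delta_iN_i^v(n).$$
It is directly comparable with the regret of one learner who makes $T$ pulls. When $\Delta>0$, we say that the network *succeeds* if, when run forever, all agents pull only arm 1 from some round on.

## III. The Greedy-Network Policy

Algorithm 1 describes a class of behaviours with a parameter $\eta\ge0$.

> **Algorithm 1: Greedy-Network**
>
> **Warm start** (rounds $1,\dots,K$): the agents pull arbitrary arms.
>
> **Round $t+1>K$:** agent $v$ pulls an arm with the largest index $I_i^v(t)$, where
> $$|I_i^v(t)-\hat\mu_i^v(t)|\le\sqrt{\eta/M_i^v(t)}.$$
> The index is unrestricted if $M_i^v(t)=0$.

The indices and tie-breaking may depend on the whole past and on independent randomness. In particular, every agent may use the lower end of her interval. *Pure greedy* is the case $\eta=0$ in which every agent pulls arm $t$ in round $t\le K$.

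We make two assumptions.

*[A1]* The rewards of arm 1 have variance at least $\sigma^2>0$.

*[A2]* Arm 1 is pulled at least $\rho m$ times during the warm start, where $0<\rho\le1$.

Pure greedy satisfies [A2] with $\rho=1$. Some condition like [A1] is necessary. If arm 1 is Bernoulli with mean $1/(2m)$ and arm 2 always pays $1/(4m)$, pure greedy abandons arm 1 at once with probability at least $1/2$, on every graph.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\sigma$ and $\eta$, with the following property. Let $G$ be regular, with $m\ge2D$ and*
$$\lambda^2\alpha K\ln(2K)\le c\rho mD.\tag{1}$$
*Suppose that the agents follow Algorithm 1 and that [A1] and [A2] hold. Then for every $T\in[1,\infty]$ there is an event $\mathcal E$ such that*

*(i)* $\displaystyle \mathbb P(\mathcal E^c)\le C\ln\big(2\min\{T,1/\Delta\}\big)\,e^{-cm/D}$;

*(ii)* $\displaystyle \mathbb E[R_T\mathbb 1_{\mathcal E}]\le CmK+C\min\Big\{\alpha\ln D\sum_{i\ge2}\frac1{\Delta_i},\ \sqrt{\alpha KT\ln D}\Big\}$.

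*Proof.* See Appendix A. ∎

*Interpretation of (1).* Good expanders have $\lambda^2=O(D)$, so (1) asks that independent sets contain only a small fraction of the agents. This holds once the degree exceeds a threshold that does not depend on $T$ or on the gaps. The exponent in (i) is large when each agent sees only a small part of the network.

*Proof sketch.* At each scale $h$, a constant fraction of the agents overestimate arm 1 for as long as they hold about $h$ samples of it. Their data overlap and are collected adaptively, but each reward reaches only $D$ agents. The claim therefore fails with probability $e^{-\Omega(m/D)}$. These agents pull only arms that are not yet well sampled, which forces arm 1 to keep receiving pulls. Expansion spreads the new samples evenly, so almost all agents reach scale $2h$ together. There a new group of agents overestimates arm 1. No single agent has to remain lucky. A second use of expansion shows that the agents who fall behind account for at most half of the regret.

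### A. Application to specific networks

The proofs of the next two corollaries are in Appendix B.

**Corollary 1 (spectral expanders).** *Assume [A1], [A2] and $\Delta>0$. Let $G$ be regular with $\lambda\le3\sqrt D$, as is true of non-bipartite Ramanujan graphs. If $m\ge2D$ and $D\ge(36K\ln(2K)/(c\rho))^2$, then the network succeeds with probability at least*
$$1-C\ln(2/\Delta)\,e^{-cm/D}.$$

**Corollary 2 (random regular graphs).** *Let $\rho=1$. For every $K$ there is $D=O(K\ln^2(2K))$ with the following property. Let $G$ be a uniformly random $(D-1)$-regular graph on $m=D\lceil2c^{-1}\ln T\rceil$ nodes. With probability tending to one as $T\to\infty$, the graph is such that, on every instance satisfying [A1],*
$$\mathbb E[R_T]=O\Big(K^2\ln^2(2K)\ln T+\min\Big\{\ln^2(2K)\sum_{i\ge2}\frac{\ln T}{\Delta_i},\ \ln(2K)\sqrt{KT\ln T}\Big\}\Big).$$
*The implied constants depend only on $\sigma$ and $\eta$.*

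Theorem 1 also covers agents who are never forced to pull an arm. Suppose that rewards are Bernoulli and that, as in [3], each agent maximises the posterior mean under her own Beta priors, with parameters in $(0,B]$. After $s\ge1$ samples the posterior mean is within $B/s$ of the empirical mean, so we may take $\eta=B^2$. Assumption [A2] holds if the priors of $\rho m$ agents favour arm 1.

## IV. Lower Bounds for Greedy Agents

For $0<\Delta\le1/4$, let $\mathcal I_\Delta$ be the two-armed instance in which arm 1 is Bernoulli with mean $1/2+\Delta$ and arm 2 always pays $1/2$. It satisfies [A1] with $\sigma^2=3/16$. In this section and the next, the agents are pure greedy with arbitrary tie-breaking. In statements about regret, $T$ is a multiple of $m$ and $T\ge2m$.

The first result holds for every network.

**Theorem 2.** *For every graph $G$:*

*(i) On $\mathcal I_{1/4}$, we have $\mathbb E[R_T]\ge4^{-m}T/8$.*

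*(ii) If the network succeeds on $\mathcal I_\Delta$ with probability at least $1/2$, then $(8D)^{m+1}\ge\ln\frac1{8\Delta}$.*

*Proof.* See Appendix C. ∎

By (i), the $O(\ln T)$ agents of Corollary 2 cannot be reduced in order for fixed $K$. By (ii), no single finite network is reliable for all gaps. The next result shows that full communication is far worse than these limits.

**Theorem 3.** *Let $G$ be fully connected.*

*(i) On $\mathcal I_\Delta$, the network fails with probability at most $e^{-2m\Delta^2}$. It fails with probability at least $1/8$ if $m\le1/(144\Delta^2)$.*

*(ii) For every $m$, we have $\sup_\Delta\mathbb E[R_T]\ge T^{2/3}/53$.*

*Proof.* See Appendix D. ∎

## V. The Zollman Effect

Zollman's simulations compare the fully connected network with the cycle. The argument of Bala and Goyal [1], combined with our Lemma 1, gives the following bound for the cycle and every other connected graph.

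**Theorem 4.** *If $G$ is connected, the network fails on $\mathcal I_\Delta$ with probability at most $e^{-2\Delta m/D}$.*

*Proof.* See Appendix E. ∎

Table I collects the results. The graphs required by Corollary 1 exist for every fixed $D\ge4$ and all large even $m$ [18].

**Table I.** Number of agents needed to succeed on $\mathcal I_\Delta$ with probability $0.9$, as $\Delta\to0$.

| Network | Agents | Source |
|---|---|---|
| Fully connected | $\Theta(\Delta^{-2})$ | Theorem 3 |
| Cycle | $O(\Delta^{-1})$ | Theorem 4 |
| Expander of large constant degree | $\Theta(\ln\ln\frac1\Delta)$ | Corollary 1, Theorem 2 |
| Any network | $\Omega(\ln\ln\frac1\Delta\,/\ln\ln\ln\frac1\Delta)$ | Theorem 2 with $D\le m$ |

The advantage of limited communication can thus be doubly exponential. It disappears once $m\Delta^2$ is large, because the fully connected network is then reliable too. This agrees with the simulations in [4].

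## VI. Concluding Remarks

For a fixed number of arms, a bounded-degree expander of logarithmic size gives greedy agents the optimal order of instance-dependent regret, and that size is necessary. Our constants, including the degree threshold, are large and have not been optimised. The proof therefore says nothing about expanders of very small degree, and we do not know whether the bound for the cycle is tight. It is also open whether the degree can be independent of $K$, and whether a similar result holds for linear bandits.

## Appendix A

The proof of Theorem 1 uses two standard inequalities and five lemmas. Throughout, the process runs forever, and $C$ denotes constants that depend only on $\sigma$ and $\eta$.

*Maximal Hoeffding inequality.* Let $\bar X_s$ be the running mean of i.i.d. variables in $[0,1]$ with mean $\mu$. For $\ell,x>0$,
$$\mathbb P(\exists s\ge\ell:\ \bar X_s\ge\mu+x)\le e^{-2\ell x^2},\tag{2}$$
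and the same holds for the lower tail. This is Ville's inequality for the supermartingale $\exp(4xs(\bar X_s-\mu)-2x^2s)$.

*Mixing inequality.* If $G$ is regular and $x\in\mathbb R^m$ has average entry $\bar x$, then $\|Ax-D\bar x\mathbf 1\|_2\le\lambda\|x\|_2$. Hence, for $y>0$,
$$\#\{v:|(Ax)_v-D\bar x|>y\}\le\lambda^2\|x\|_2^2/y^2.\tag{3}$$

Order the pulls by round, and within a round by agent. Let $X^v_{i,s}$ be the $s$-th reward of arm $i$ observed by $v$. If she never observes that many, let it be a fresh independent draw from arm $i$. We call $X^v=(X^v_{i,s})_{i,s}$ the *tape* of $v$. Write $\bar X^v_{i,s}$ for its running means, so that $\hat\mu_i^v(t)=\bar X^v_{i,s}$ with $s=M_i^v(t)$. Let $\nu$ be the law of a tape with independent entries, those in row $i$ being drawn from arm $i$.

**Lemma 1.** *For every graph and every policy:*

*(i) Each tape has law $\nu$.*

*(ii) For bounded measurable $f\ge0$, we have $\mathbb E\prod_vf(X^v)^{1/D}\le(\int f\,d\nu)^{m/D}$.*

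*(iii) If $\nu(B)\le q$ and $0<q<\beta<1$, then*
$$\mathbb P\big(\#\{v:X^v\in B\}\ge\beta m\big)\le e^{-\mathrm{kl}(\beta,q)\,m/D},$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy.*

*Proof.* First let $f$ depend on finitely many entries. Let $\mathcal F_k$ be generated by the policy's randomness and the first $k$ rewards. The agent $u$ and the arm of pull $k+1$ are $\mathcal F_k$-measurable.

Define $W_k^v$ by fixing in $f$ the entries that $v$ has received from the first $k$ pulls, and integrating the other entries against $\nu$. Each $W^v$ is a bounded martingale starting at $\int f\,d\nu$. Pull $k+1$ changes $W^v$ only for the at most $D$ agents in $\mathcal N(u)$. Hölder's inequality therefore gives
$$\mathbb E\Big[\prod_v(W^v_{k+1})^{1/D}\,\Big|\,\mathcal F_k\Big]\le\prod_v(W_k^v)^{1/D}.$$

Each $W^v_k$ is eventually constant, with limit $W^v_\infty=\mathbb E[f(X^v)\mid\mathcal F_\infty]$. Thus $\mathbb Ef(X^v)=\int f\,d\nu$, which proves (i).

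Given $\mathcal F_\infty$, the tapes are independent, since only the padding is still random. By Jensen's inequality and bounded convergence,
$$\mathbb E\prod_vf(X^v)^{1/D}\le\mathbb E\prod_v(W_\infty^v)^{1/D}\le\Big(\int f\,d\nu\Big)^{m/D}.$$
A general $f$ is a limit in $L^1(\nu)$ of uniformly bounded nonnegative functions of finitely many entries. By (i), the inequality passes to the limit. This proves (ii).

For (iii), let $f=x>1$ on $B$ and $f=1$ elsewhere. Markov's inequality and (ii) bound the probability by $[x^{-\beta}(1-q+qx)]^{m/D}$. Take $x=\frac{\beta(1-q)}{q(1-\beta)}$. ∎

Call a pull of arm $i$ by $v$ in round $t+1$ *$\ell$-early* if $M_i^v(t)<\ell$.

**Lemma 2.** *For $\ell>0$, each arm has at most $\alpha\ell+m$ $\ell$-early pulls.*

*Proof.* Fix the arm, and discard each agent's last early pull of it. Consider a remaining pull, made by $v$ in round $t+1$. Since $v$ makes another early pull later, $M_i^v(t+1)<\ell$.

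Process the remaining pulls in order. Give each the smallest positive integer not already given to a pull by an agent in the puller's neighbourhood. This integer is at most $M_i^v(t+1)<\ell$. Pulls with the same integer belong to distinct non-adjacent agents, so each integer is used at most $\alpha$ times. ∎

We now define the event $\mathcal E$. Let $\bar\Phi$ be the standard Gaussian upper tail, and set
$$b=\sqrt{8\eta}+8,\qquad p=\tfrac14\bar\Phi(b/\sigma),\qquad L=4\eta+4+2\ln(16K/p),$$
$$\theta_j=\mu_1-\Delta/2+2^{-j/2}.$$
Let $j_0\ge1$ be the least integer with $\sigma^{-1}2^{-(j_0-1)/2}\le2p$. For $j\ge j_0$, a tape is

- *$j$-hopeful* if $\bar X_{1,s}-\sqrt{\eta/s}\ge\theta_j$ for all $s\in[2^{j-1},2^{j+2}]$;
- *$j$-misleading* if $\bar X_{i,s}+\sqrt{\eta/s}\ge\theta_j$ for some $i\ge2$ and $s\ge L2^j$.

Let $\mathcal E_j$ be the event that at least $pm/2$ tapes are $j$-hopeful and at most $pm/8$ are $j$-misleading. Let $\mathcal E$ be the intersection of the $\mathcal E_j$ over all $j\ge j_0$ with $2^j\le T$.

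**Lemma 3.** *There is $c_1>0$, depending only on $\sigma$ and $\eta$, such that for $j\ge j_0$,*
$$\mathbb P(\mathcal E_j^c)\le2\exp\big(-c_1(1+2^j\Delta^2)\,m/D\big).$$

*Proof.* Put $s_0=2^{j-1}$, $S_s=s(\bar X_{1,s}-\mu_1)$ and $x=2^j\Delta^2$. A centred reward has third absolute moment at most its variance. The Berry–Esseen theorem thus gives
$$\nu(S_{s_0}\ge b\sqrt{s_0})\ge\bar\Phi(b/\sigma)-\frac1{\sigma\sqrt{s_0}}\ge2p.$$
Independently, by Kolmogorov's inequality, $|S_s-S_{s_0}|\le2\sqrt{s_0}$ for all $s\in[s_0,8s_0]$ with probability at least $1-7/16$. On both events, for all such $s$,
$$S_s\ge(\sqrt{8\eta}+6)\sqrt{s_0}\ge\sqrt{\eta s}+s2^{-j/2}.$$
Hence $\nu(\text{not }j\text{-hopeful})\le1-p$.

If $x\ge16(1+\sqrt{2\eta})^2$, then $\sqrt{\eta/s}+2^{-j/2}\le\Delta/4$ for $s\ge s_0$. In that case (2) also gives $\nu(\text{not }j\text{-hopeful})\le e^{-x/16}$.

For $s\ge L2^j$ we have $\sqrt{\eta/s}\le2^{-j/2}/2$. A misleading tape therefore has $\bar X_{i,s}\ge\mu_i+(\Delta+2^{-j/2})/2$ for some $i\ge2$ and some such $s$. By (2),
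$$\nu(j\text{-misleading})\le Ke^{-L(1+x)/2}\le(p/16)e^{-x}.$$

Apply Lemma 1(iii) to the non-hopeful tapes with $\beta=1-p/2$, and to the misleading tapes with $\beta=p/8$. By Pinsker's inequality, both relative entropies are at least $p^2/128$. Since $\mathrm{kl}(\beta,q)\ge\beta\ln(1/q)-\ln2$, both are also at least a constant multiple of $x$ once $x$ exceeds a constant. ∎

We next record what (1) provides. Since $\operatorname{tr}A^2=mD$ and $m\ge2D$, we have $\lambda^2\ge(mD-D^2)/(m-1)\ge D/2$. Together with $\alpha\ge m/D$, condition (1) gives $\lambda^2/D^2\le c$ and $\rho D\ge K/(2c)$. Also $L\le C\ln(2K)$. We can thus fix $c\le\min\{c_1,1\}$ small enough that (1) implies
$$\rho D\ge\max\{2^{j_0},K\},\qquad\frac{\lambda^2}{D^2}\le\frac{p^2}{4096},\qquad\lambda^2\alpha KL\le\frac{p^2\rho mD}{288}.\tag{4}$$

In the next two lemmas $T$ is finite and $n=\lfloor T/m\rfloor$.

**Lemma 4.** *On $\mathcal E$, for every $t$ with $K\le t<n$, at least $pm/4$ agents have $I_1^v(t)\ge\mu_1-\Delta/2$.*

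*Proof.* Let $h(t)=\frac Dm\sum_vN_1^v(t)$, which is the average of $M_1^v(t)$ over the agents. It is nondecreasing, and $\rho D\le h(t)\le T$ for $K\le t<n$. By (4), the event $\mathcal E_j$ holds for $j=\lfloor\log_2h(t)\rfloor$. Call $t$ *balanced* if
$$t\le\frac{pD\,h(t)}{32\lambda^2}.$$

Suppose that $t$ is balanced, and write $h=h(t)$ and $j=\lfloor\log_2h\rfloor$. The vector $x=(N_1^v(t))_v$ satisfies $\|x\|_2^2\le t\|x\|_1=tmh/D$. By (3), the number of agents with $|M_1^v(t)-h|>h/2$ is at most $4\lambda^2tm/(Dh)\le pm/8$.

So at least $pm/2-pm/8-pm/8=pm/4$ agents have a tape that is $j$-hopeful and not $j$-misleading, and also have $2^{j-1}\le M_1^v(t)<3\cdot2^j$. Each of them has $I_1^v(t)\ge\theta_j$, which gives the conclusion of the lemma at $t$.

Moreover, each of these agents pulls in round $t+1$ an arm $i$ with index at least $\theta_j$. This arm has $M_i^v(t)<L2^j$. For $i\ge2$ the reason is that her tape is not misleading, and for $i=1$ it is that $L>3$. Hence round $t+1$ contains at least $pm/4$ pulls that are $Lh(t)$-early.

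It remains to show by induction that every $t\in[K,n)$ is balanced. Suppose that all $t'\in[K,t)$ are, and write $h=h(t)$. Rounds $K+1,\dots,t$ then contain at least $(t-K)pm/4$ pulls that are $Lh$-early. Lemma 2 gives
$$(t-K)\,pm/4\le K(\alpha Lh+m).$$
Using $\alpha h/m\ge\rho$ and then (4),
$$t\le K+\frac{4K}p+\frac{4KL\alpha h}{pm}\le\frac{9KL\alpha h}{p\rho m}\le\frac{pDh}{32\lambda^2}.$$
So $t$ is balanced. ∎

For $\Delta_i>0$, call a pull of arm $i$ after the warm start *overrated* if its index is at least $\mu_i+\Delta_i/2$. Let $U_i$ count these pulls, and put $\ell=(16\eta+8\ln D)/\Delta_i^2$.

An overrated pull that is not $\ell$-early has $\bar X^v_{i,s}\ge\mu_i+\Delta_i/4$ at $s=M_i^v(t)\ge\ell$. Different pulls of arm $i$ by one agent have different values of $s$. By Lemma 2, Lemma 1(i) and Hoeffding's inequality,
$$\mathbb EU_i\le\alpha\ell+m+m\sum_{s\ge\ell}e^{-s\Delta_i^2/8}\le\alpha\ell+m+\frac{9m}{D\Delta_i^2}\le m+\frac{C\alpha\ln D}{\Delta_i^2}.\tag{5}$$

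Call arm $i$ *$\varepsilon$-good* if $\Delta_i\le\varepsilon$, and let $K(\varepsilon)\ge1$ be the number of such arms. Let $Z(\varepsilon)$ count the pulls of all other arms in the first $n$ rounds. Put $U(\varepsilon)=\sum_{i:\Delta_i>\varepsilon}U_i$.

**Lemma 5.** *For each $\varepsilon>0$ there is a random variable $Y(\varepsilon)\ge0$ with $\mathbb EY(\varepsilon)\le C\alpha K(\varepsilon)\varepsilon^{-2}\ln D$ such that, on $\mathcal E$,*
$$Z(4\varepsilon)\le Q(\varepsilon)+\tfrac18Z(\varepsilon),\qquad\text{where }Q(\varepsilon)=3mK+\tfrac9pU(\varepsilon)+Y(\varepsilon).$$

*Proof.* Let $g_v(t)$ count the $\varepsilon$-good pulls of $v$ in the first $t$ rounds, and let $z_v(t)=t-g_v(t)$.

If an agent with $I_1^v(t)\ge\mu_1-\Delta/2$ pulls an arm with $\Delta_i>\varepsilon$, that pull is overrated, because $\Delta\le\Delta_i$. Put $t^*=2K+8U(\varepsilon)/(pm)$. By Lemma 4, for $t^*\le t<n$,
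$$\sum_vg_v(t)\ge(t-K)\,pm/4-U(\varepsilon)\ge pmt/8.$$

For such $t$, call $(v,t)$ *starved* if $(Ag(t))_v<pDt/16$. The entry $(Ag(t))_v$ is then more than $pDt/16$ below the average entry. Since $Az(t)=Dt\mathbf 1-Ag(t)$, the entry $(Az(t))_v$ is equally far above its average. We apply (3) to $z(t)$ and use $z_v(t)\le\min\{t,z_v(n)\}$. The number of starved pairs is at most
$$\frac{256\lambda^2}{p^2D^2}\sum_v\sum_{t\ge1}\frac{\min\{t,z_v(n)\}^2}{t^2}\le\frac{512\lambda^2}{p^2D^2}\sum_vz_v(n)\le\tfrac18Z(\varepsilon),$$
where the last step uses (4).

Now let $t^*\le t<n$, and suppose that $(v,t)$ is not starved. Suppose that in round $t+1$ agent $v$ pulls an arm with $\Delta_i>4\varepsilon$, and that the pull is not overrated. All her indices are then below $\mu_1-\Delta_i/2<\mu_1-2\varepsilon$.

Put $\gamma=pD/(16K(\varepsilon))$. Since she is not starved, she holds $s\ge\gamma t$ samples of some $\varepsilon$-good arm $k$. For that arm,
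$$\bar X^v_{k,s}-\sqrt{\eta/s}<\mu_k-\varepsilon.\tag{6}$$
Let $Y(\varepsilon)$ count the pairs $(v,t)$, $t\ge1$, for which (6) holds for some $\varepsilon$-good $k$ and some $s\ge\gamma t$.

Every pull counted by $Z(4\varepsilon)$, made by $v$ in round $t+1$, thus falls into one of four groups:

- pulls with $t<t^*$, of which there are at most $m(t^*+1)\le3mK+8U(\varepsilon)/p$;
- overrated pulls, of which there are at most $U(\varepsilon)$;
- pulls at starved pairs, of which there are at most $Z(\varepsilon)/8$;
- pulls at pairs counted by $Y(\varepsilon)$.

This proves the inequality.

To bound $\mathbb EY(\varepsilon)$, put $t_1=(4\eta+2\ln K)/(\gamma\varepsilon^2)$. For $t\ge t_1$ and $s\ge\gamma t$ we have $\sqrt{\eta/s}\le\varepsilon/2$. By (2), the pair $(v,t)$ is then counted with probability at most $Ke^{-\gamma t\varepsilon^2/2}\le e^{-\gamma(t-t_1)\varepsilon^2/2}$. Comparing the sum over $t\ge1$ with an integral,
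$$\mathbb EY(\varepsilon)\le\frac{m(4\eta+2\ln K+2)}{\gamma\varepsilon^2}.$$
The stated bound follows from $m/D\le\alpha$ and $2\le K\le D$. ∎

*Proof of Theorem 1.* By Lemma 3 and $m/D\ge1$,
$$\mathbb P(\mathcal E^c)\le2e^{-c_1m/D}\sum_{j\ge0:\,2^j\le T}e^{-c_12^j\Delta^2}.$$
The sum is at most $1+\log_2T$, and also at most $2\log_2(1/\Delta)+C$. This proves (i).

For (ii), first let $T$ be finite, and fix $\delta\in(0,1]$. We have $R_T=\int_0^1Z(\varepsilon)\,d\varepsilon$. On $\mathcal E$, Lemma 5 gives
$$\int_\delta^1Z(\varepsilon)\,d\varepsilon=4\int_{\delta/4}^{1/4}Z(4\varepsilon)\,d\varepsilon\le4\int_{\delta/4}^{1/4}Q(\varepsilon)\,d\varepsilon+\frac{R_T}2.$$
Since $R_T$ is finite, on $\mathcal E$ we obtain
$$R_T\le2\delta Z(0)+8\int_{\delta/4}^{1/4}Q(\varepsilon)\,d\varepsilon.\tag{7}$$

Next,
$$\int_{\delta/4}^{1/4}U(\varepsilon)\,d\varepsilon\le\sum_{i:\Delta_i>\delta/4}\Delta_iU_i,\qquad\int_{\delta/4}^\infty\frac{K(\varepsilon)}{\varepsilon^2}\,d\varepsilon=\sum_{i=1}^K\frac1{\max\{\Delta_i,\delta/4\}}.$$
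With (5) and Lemma 5, these give
$$\mathbb E\int_{\delta/4}^{1/4}Q(\varepsilon)\,d\varepsilon\le CmK+C\alpha\ln D\sum_{i=1}^K\frac1{\max\{\Delta_i,\delta\}}.\tag{8}$$

If $\Delta>0$, take $\delta=\Delta/4$. Then $2\delta Z(0)\le R_T/2$, so this term can be moved to the left of (7). The sum in (8) is at most $5\sum_{i\ge2}1/\Delta_i$. This gives the first bound in (ii).

For the second bound, take $\delta=\sqrt{\alpha K\ln D/T}$ and use $Z(0)\le T$. If this $\delta$ exceeds 1, the bound follows from $R_T\le T$.

Finally, the event $\mathcal E$ shrinks as $T$ grows. The case $T=\infty$ therefore follows by monotone convergence. ∎

## Appendix B

*Proof of Corollary 1.* An independent set $S$ satisfies
$$|S|=\mathbf 1_S^\top A\mathbf 1_S\ge D|S|^2/m-\lambda|S|.$$
Hence $\alpha\le m(\lambda+1)/D\le4m/\sqrt D$. It follows that $\lambda^2\alpha\le36m\sqrt D$, and (1) holds. Apply Theorem 1 with $T=\infty$. On $\mathcal E$ the regret is almost surely finite, so the network succeeds. ∎

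*Proof of Corollary 2.* Fix a sufficiently large degree $d=D-1$. With probability tending to one as $m\to\infty$, a random $d$-regular graph has two properties:

- all its nontrivial adjacency eigenvalues are at most $2\sqrt{d-1}+1$ in absolute value [18];
- its independence number is at most $2m\ln d/d$ [19].

Then $\lambda\le3\sqrt D$ and $\alpha\le3m\ln D/D$. Condition (1) holds once $D/\ln D\ge27K\ln(2K)/c$, which some $D=O(K\ln^2(2K))$ satisfies.

The choice of $m$ gives $T\,\mathbb P(\mathcal E^c)=O(1)$, as well as $\alpha\ln D=O(\ln^2(2K)\ln T)$ and $mK=O(K^2\ln^2(2K)\ln T)$. Substitute these into Theorem 1. ∎

## Appendix C

*Proof of Theorem 2.* (i) With probability $4^{-m}$, all rewards in round 1 are zero. Arm 1 is then never pulled again, and the regret is $(T-m)/4\ge T/8$.

(ii) Draw each agent's own rewards from arm 1 in advance. Let $S_u(s)$ be the number of ones minus the number of zeros among the first $s$ rewards of $u$. These are independent random walks. After the warm start, $v$ pulls arm 1 in round $t+1$ only if
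$$\sum_{u\in\mathcal N(v)}S_u(N_1^u(t))\ge0.\tag{9}$$

Put $r=\lfloor\log_{2D}(1/(8\Delta))\rfloor-1$. For $1\le k\le r$, let $b_k=(2D)^k$, and let $\tau_{u,k}$ be the exit time of $S_u$ from $(-Db_k,b_k)$. Set $\tau_{u,0}=0$. Let $F_k$ be the event that all $m$ walks exit this interval at its lower end.

On $F_k$, no agent $u$ pulls arm 1 more than $\tau_{u,k}$ times. Otherwise, consider the first round in which some $v$ does so. At the start of that round her own term in (9) is $-Db_k$, and each other term is below $b_k$. The sum is negative, a contradiction. So the network fails on $F_k$.

Condition on the walks up to the times $\tau_{u,k-1}$. Each is then at some point $x\in(-Db_k,b_k/2]$. Let $\kappa=\ln\frac{1+2\Delta}{1-2\Delta}\le8\Delta$. The choice of $r$ gives $\kappa(D+1)b_k\le1$. By the gambler's ruin formula and $y\le e^y-1\le2y$ on $[0,1]$, the walk exits at the lower end with probability
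$$\frac{e^{\kappa(b_k-x)}-1}{e^{\kappa(D+1)b_k}-1}\ge\frac1{4(D+1)}\ge\frac1{8D}.$$

Thus, when $r\ge1$, the success probability is at most $(1-(8D)^{-m})^r$. Success with probability at least $1/2$ therefore forces $r\le(8D)^m$, an inequality that is trivial when $r<1$. Consequently,
$$\ln\frac1{8\Delta}\le(r+2)\ln(2D)\le2(8D)^m\cdot2D\le(8D)^{m+1}.\qquad∎$$

## Appendix D

*Proof of Theorem 3.* (i) All agents hold the same data, including at least $m$ samples of arm 1. The network succeeds if their running mean stays above $1/2$ from sample $m$ on. Inequality (2) gives the upper bound.

For the lower bound, note that arm 1 is abandoned for good if fewer than $m/2$ of the first $m$ rewards equal one. For fair coins this has probability at least $1/4$. Since $\mathrm{kl}(1/2+\Delta,1/2)\le4\Delta^2$, Pinsker's inequality shows that the bias changes this probability by at most $\Delta\sqrt{2m}$. This is below $1/8$ when $m\le1/(144\Delta^2)$.

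(ii) With $\Delta=1/(12\sqrt m)$, the event above gives
$$\mathbb E[R_T]\ge\frac{\Delta(T-m)}8\ge\frac T{192\sqrt m}.$$
With $\Delta=1/4$, the warm start alone costs $m/4$. The larger of these two quantities is at least
$$\Big(\frac T{192\sqrt m}\Big)^{2/3}\Big(\frac m4\Big)^{1/3}\ge\frac{T^{2/3}}{53}.\qquad∎$$

## Appendix E

*Proof of Theorem 4.* Let $B$ be the set of tapes with $\bar X_{1,s}\le1/2$ for some $s\ge1$. A simple random walk with upward probability $1/2+\Delta$ is positive at all times $s\ge1$ with probability $2\Delta$. Hence $\nu(B)=1-2\Delta$. By Lemma 1(ii) with $f=\mathbb 1_B$, all tapes lie in $B$ with probability at most $(1-2\Delta)^{m/D}\le e^{-2\Delta m/D}$.

An agent whose tape is outside $B$ pulls arm 1 in every round after the warm start. Whenever an agent pulls arm 1 infinitely often, each of her neighbours observes infinitely many samples of it. By Lemma 1(i) and the strong law of large numbers, each neighbour then almost surely pulls only arm 1 from some round on. Since $G$ is finite and connected, the network succeeds. ∎
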